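# Hardness and decomposition of mean-risk stochastic programs with independent demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmed proved that mean-variance simple recourse programs with independent demands are NP-hard, and identified other mean-risk objectives that preserve convexity. We show that no choice of convex objective on $\mathcal L_p$, $1\le p<\infty$, removes the hardness. For every law invariant, convex, continuous objective that is not risk neutral, computing the optimal value to an accuracy given in binary is NP-hard under randomized reductions. For non-decreasing objectives, the proof uses demands with an unbounded number of possible values. We show that this is unavoidable when $p>1$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. To do so we construct a dispersion statistic that lies within a constant factor of the $p$-th central semideviation, gives a coherent mean-risk objective, and decomposes over independent costs as the standard deviation does. For rational $p>1$ and a fixed number of values per demand, the resulting program is solvable in polynomial time.

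**Key words.** Stochastic programming, mean-risk objectives, simple recourse, computational complexity, decomposition.

## 1. Introduction

We study risk-averse simple recourse problems
$$\min\{\,g[f(x,\omega)]:\ x\in X\},\qquad f(x,\omega)=\sum_{j=1}^n f_j(x_j,\xi_j(\omega)),\tag{1}$$
where $X\subset\mathbb R^n$ is a non-empty polytope and
$$f_j(x_j,\xi_j)=c_jx_j+q_j^+(x_j-\xi_j)_++q_j^-(\xi_j-x_j)_+,\qquad q_j^++q_j^-\ge0.$$
We write $y_\pm=\max\{\pm y,0\}$. The demands $\xi_j$ are independent, and each is given by a finite list of values and probabilities. All data are rational. To *solve* (1) is to return an $\epsilon$-optimal point and the optimal value within $\epsilon$. Polynomial time means time polynomial in the size of the data and in $\log(1/\epsilon)$.

The objective $g$ is fixed. It is a real-valued function on $\mathcal X_p=\mathcal L_p(\Omega,\mathcal F,P)$, where $1\le p<\infty$ and the probability space is atomless. We call $g$ *regular* if it is convex, continuous and law invariant. We call it *risk neutral* if $g[Y]$ is a non-decreasing function of $\mathbb EY$. In that case an optimal solution of (1) can be found from a linear program of polynomial size.

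Ahmed [2] considered the objectives $\mathbb E[Y]+\lambda\mathbb D[Y]$, where $\mathbb D$ is a dispersion statistic. He proved that (1) is NP-hard when $\mathbb D$ is the variance, and traced the difficulty to a loss of convexity in $x$. He then showed that semideviations, quantile deviation, CVaR and the Gini mean difference preserve convexity for suitable $\lambda$, and gave decomposition algorithms. These algorithms visit every scenario, whereas the independent demands of the hardness proof generate exponentially many scenarios. This leaves open whether any risk-averse objective is tractable in the model where variance is hard.

Hardness is known for particular statistics of independent sums. The expected positive part of a weighted sum of uniform variables is #P-hard to compute [9], and so is the mean absolute value of a weighted sum of random signs [7]. See [3,4] for general two-stage programs. These proofs use the formula for the statistic.

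On the positive side, $\log\mathbb Ee^Y$ is additive over independent costs, and this underlies the entropic value-at-risk [1]. Neither measure is finite on $\mathcal X_p$, and there is no additive substitute. Monotone additive statistics of bounded variables are mixtures of entropic ones [11], and only the mean remains once all variables with finite moments are admitted [13]. Whitmeyer [15] shows that, on centered variables in $\mathcal X_p$, a real-valued additive statistic that respects the convex order is a multiple of the variance, and is zero if $p<2$.

In this paper we give two results.

- In Section 2 we show that (1) is NP-hard, under randomized reductions, for **every** regular objective that is not risk neutral. No formula for $g$ is assumed. For non-decreasing $g$, the result concerns exponentially small $\epsilon$, as in [9], and demands with arbitrarily many values.
- In Sections 3 and 4 we construct, for each $p>1$, a coherent objective on $\mathcal X_p$ that decomposes over the items $j$. Its dispersion term is within a constant factor of the central semideviation. For rational $p$ and demands with a bounded number of values, it makes (1) solvable in polynomial time. The construction avoids the obstructions in [13,15] because it needs additivity only for small variables.

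## 2. Complexity of mean-risk stochastic programming

**Theorem 1.** *Let $g$ be regular and not risk neutral. Then computing the optimal value of (1) within $\epsilon$ is NP-hard under randomized Turing reductions, even when $f_j(x_j,\xi_j)=\max\{x_j,\xi_j\}$ for all $j$. In particular, a polynomial time algorithm would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The stated cost corresponds to $c_j=q_j^-=1$ and $q_j^+=0$. The theorem follows from Propositions 1 and 2 below.

In this section constants may depend on $g$. By law invariance, we may realize any required independent variables on $\Omega$.

### 2.1. Two lemmas

A regular $g$ is locally Lipschitz and has a subgradient in $\mathcal L_{p'}$ at every point, where $1/p+1/p'=1$.

We use two standard facts [5, Appendix A.3]. First, every $Y$ can be written as $q_Y(U_Y)$, where $q_Y$ is its quantile function and $U_Y$ is uniform on $(0,1)$. Second, the Hardy–Littlewood inequality gives $\mathbb E[YZ]\le\int_0^1q_Yq_Z$.

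**Lemma 1.** *Let $g$ be regular and $\Lambda$-Lipschitz near $Y$. There is a non-decreasing function $\zeta$ on $(0,1)$, with $\|\zeta\|_{p'}\le\Lambda$, such that*
$$g[Y']\ge g[Y]+\mathbb E[\zeta(U_Y)(Y'-Y)]\qquad\text{for all }Y'\in\mathcal X_p.$$
*If $g$ is non-decreasing, then $\zeta\ge0$.*

*Proof.* Let $Z$ be a subgradient at $Y$, and put $\zeta=q_Z$. Then
$$g[Y']=g[q_{Y'}(U_Z)]\ge g[Y]+\int\zeta q_{Y'}-\mathbb E[ZY].$$
Now use $\int\zeta q_{Y'}\ge\mathbb E[\zeta(U_Y)Y']$ and $\mathbb E[ZY]\le\int\zeta q_Y=\mathbb E[\zeta(U_Y)Y]$. The norm bound and the sign are inherited from $Z$. □

The next lemma turns a small change of probabilities into a small change of the random variable. For measures, $\|\cdot\|$ is the total variation norm.

**Lemma 2.** *Let $\pi,\tilde\pi$ be probability distributions whose common support is a finite set of consecutive integers. Let $b$ be the smallest atom of $\pi$, and suppose that $e=\|\tilde\pi-\pi\|\le b$. Let $F,\tilde F$ be the distribution functions of their convolutions with the uniform law on $[0,1)$. Let $\rho$ be the density of $F$, and put $h=\tilde F-F$. If $Y$ has distribution $F$, then $\tilde Y=\tilde F^{-1}(F(Y))$ has distribution $\tilde F$, and*
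$$\|\tilde Y-Y+h(Y)/\rho(Y)\|_p\le5(e/b)^{1+1/p}.$$

*Proof.* The function $h$ is bounded by $e$ and is $e$-Lipschitz. Since $F(Y)-F(\tilde Y)=h(\tilde Y)$, we have $|\tilde Y-Y|\le e/b$.

Suppose that $Y$ is farther than $e/b$ from every integer. Then $\rho$ is constant between $Y$ and $\tilde Y$, so the expression inside the norm has absolute value $|h(Y)-h(\tilde Y)|/\rho(Y)\le(e/b)^2$.

The remaining event has probability at most $2e/b$, and on it the expression has absolute value at most $2e/b$. □

### 2.2. Non-monotone objectives

In this case we follow the idea of [2, Theorem 1] and make the objective reward integrality. Rare events keep the total cost near a point where monotonicity fails.

**Proposition 1.** *Theorem 1 holds, with a deterministic reduction, if $g$ is regular and fails to be non-decreasing.*

*Proof.* By continuity, there are finitely valued variables $A$ and $0\le B\le\beta$ with $g[A+B]<g[A]$, where $A$ has rational values and probabilities. Choose $\gamma>0$ and an open ball $\mathcal O$ around $A$ on which $g$ is $\Lambda$-Lipschitz and $g[Y+B]\le g[Y]-\gamma$. Put $c=\gamma/(2\beta)$.

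For $Y\in\mathcal O$, the function $\zeta$ of Lemma 1 satisfies $\mathbb E[\zeta(U_Y)B]\le-\gamma$. Hölder's inequality gives
$$2c\le\int\zeta_-\le c+\Lambda\,|\{\zeta\le-c\}|^{1/p}.$$
Hence $\zeta\le-c$ on $(0,\alpha)$, where $\alpha=(c/\Lambda)^p$.

Take a 3SAT formula on $N$ variables, with three distinct variables per clause. Let $\mathcal P$ be the set of $y\in[-1,1]^N$ for which the three signed variables of each clause sum to at least $-1$. Then $0\in\mathcal P$, and the sign vectors in $\mathcal P$ are the satisfying assignments.

Put $a=2+\max A-\min A$, $\xi_0=A$ and $x_0=\min A$. For $1\le j\le2N$, let $\xi_j=-a\mathbf 1_{E_j}$, where the events $E_j$ have probability $\delta$ and are independent of each other and of $A$. Define $X$ by
$$x_j=-a+y_j,\qquad x_{N+j}=-a-y_j\qquad(j\le N,\ y\in\mathcal P).$$
The total cost is
$$Y(t)=A+\sum_{j=1}^{2N}\mathbf 1_{E_j}(t_j-a),\qquad t=(y_+,y_-)\in[0,1]^{2N}.$$
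Choose $\delta$ inverse polynomial in $N$ so that $2N\delta<\alpha$ and $Y(t)\in\mathcal O$ for all $t\in[0,1]^{2N}$.

We have $Y(t)<\min A$ exactly on $\bigcup_jE_j$. The subgradient of Lemma 1 at $Y(t)$ is therefore at most $-c$ on that event. Consequently
$$g[Y(t)]\ge g[Y(t')]+c\delta\sum_j(t_j'-t_j)\qquad\text{whenever }t\le t'.$$

By law invariance, all sign vectors give the same objective value $g^*$. Rounding $y$ to a nearest sign vector shows that its objective value is at least $g^*+c\delta\sum_j(1-|y_j|)$. If $y\in\mathcal P$ and this sum is less than $1$, the rounded vector satisfies every clause.

The optimal value is thus $g^*$ if the formula is satisfiable, and at least $g^*+c\delta$ otherwise. The number $g^*$ is the optimal value of the instance without clauses, so two calls decide satisfiability. □

### 2.3. Convexity-preserving objectives

If $g$ is non-decreasing, then (1) is a convex program [2, Proposition 1]. The difficulty now lies in evaluating the objective.

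Since we know no values of $g$, we compare two sums of independent variables. Their laws are extremely close if a given graph has no large cut. Otherwise a subgradient of $g$ detects their difference with inverse polynomial probability.

Encoding NP-hard problems in sparse polynomials on the unit circle goes back to Plaisted [12]. The factorization in Step 3 adapts to probability measures a device of Shpilka [14] and Kumar [10] from algebraic complexity.

**Proposition 2.** *Let $g$ be regular, non-decreasing and not risk neutral. Then computing $g[\sum_j\xi_j]$ within $\epsilon$ is NP-hard under randomized Turing reductions.*

This is problem (1) with $f_j=\max\{x_j,\xi_j\}$ and each $x_j$ fixed at the least value of $\xi_j$.

*Proof.* Averages of independent copies of $Y$ converge to $\mathbb EY$ in $\mathcal X_p$. Hence $g[Y]\ge g[\mathbb EY]$, and by hypothesis the inequality is strict for some $Y$.

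By continuity, it is strict for a variable $\theta(A_0+U)$. Here $\theta>0$ is rational, $A_0$ takes finitely many integer values with rational probabilities, and $U$ is independent and uniform on $[0,1)$. Replacing $g$ by $g[\theta\,\cdot\,]$, we may assume $\theta=1$.

Put $A=A_0+U$. Fix positive rational constants $a,\gamma,\Lambda$ and an open ball $\mathcal O$ around $A$ such that
$$|A|\le a,\qquad g[A]-g[\mathbb EA]\ge2\gamma,\qquad g\text{ is }\Lambda\text{-Lipschitz on }\mathcal O.$$
Set $c=\gamma/(8a)$ and $\ell_0=\lceil24\Lambda/c\rceil$. We replace $U$ by discrete variables at the end.

*Step 1: a sparse polynomial.* Given a simple graph with $N$ vertices and $m$ edges, and an integer $2\le C\le m$, it is NP-complete to decide whether some cut has at least $C$ edges [6]. By adding isolated vertices, we may assume that $N$ is large.

Put $k=N^5$, $d=k+1$ and $D=d^N$. Define
$$\hat J(\theta_1,\dots,\theta_N)=\frac1{C-1}\sum_{\text{edges }ij}\frac{1-\cos\theta_i\cos\theta_j}{2}.$$
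This function is non-negative and multilinear in the cosines. Its maximum is therefore the maximum cut size divided by $C-1$.

The substitution $\theta_j=d^{\,j-1}\theta$ gives a Laurent polynomial $J(z)=\sum_eJ_ez^e$ in $z=e^{\mathrm i\theta}$. It has at most $4m+1$ terms, and $\sum_e|J_e|\le m$. Write
$$J(z)^k=\sum_{|n|<D}\alpha_nz^n.$$
Since $J\ge0$ on the unit circle, $|\alpha_n|\le\alpha_0$.

If $\sum_je_jd^{\,j-1}=0$ for integers $|e_j|\le k$, then all $e_j$ vanish. Thus $\alpha_0$ is the mean of $\hat J^k$ over the torus.

If a cut of size at least $C$ exists, then $\hat J\ge(C-\frac12)/(C-1)$ on a cube of side $1/m$ centered at a maximizer. Therefore
$$\alpha_0\le1\ \text{ for “no” instances},\qquad \alpha_0\ge(7m)^{-N}\Big(1+\frac1{2m}\Big)^k\ge2^{\Omega(N^3)}\ \text{ for “yes” instances}.\tag{2}$$

*Step 2: the reference sum.* Let $R=2^L$ be the least power of two exceeding $D^{\ell_0+1}$, so that $L=O(N\log N)$. Put $\delta=R^{-\lceil3p\rceil-1}$ and
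$$\mathcal S=\{0\}\cup\{\pm2^i:0\le i<L\}\cup\{eD^\ell:\ 1\le\ell\le\ell_0,\ e=\pm1\text{ or }J_e\ne0\}\subset(-R,R).$$
Let $B$ be the probability distribution with mass $\delta$ at each nonzero point of $\mathcal S$ and the remaining mass at $0$.

Define $Y=A+Z$, where $Z$ is independent of $A$ and is the sum of the following independent variables:

- $2d^2$ variables with law $B$;
- for each $0\le i<L$, a variable equal to $2^i$ with probability $\delta$ and to $0$ otherwise.

There are at most $3R$ summands. Each is bounded by $R$ and is nonzero with probability at most $2R^{-3p}$. Hence $\|Z\|_p\le6/R$, and the event $G$ that all summands vanish has probability $1-o(1)$. In particular $Y\in\mathcal O$.

Let $\pi$ be the law of $Y-U$. Its support consists of consecutive integers. Indeed, the second group of summands has sum supported on all of $\{0,\dots,R-1\}$, while consecutive support points of the rest differ by at most $R$. The smallest atom of $\pi$ is at least $2^{-\mathrm{poly}(N)}$.

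Write $Y=V+S$, where $S$ is the sum of $d$ of the variables with law $B$. Then $P(S=0)\ge\frac12$. Since $d\ge L$, binary expansion gives $P(S=j)\ge1/W$ for every integer $|j|<R$, where
$$W=2\delta^{-L}=2^{O(N^2\log^2N)}.$$
The densities $\rho_V,\rho_Y$ are constant on each interval $[i,i+1)$. So $\rho_V(y-t)$ equals $\rho_V(y-\lfloor t\rfloor)$ or $\rho_V(y-\lceil t\rceil)$, and we obtain
$$\rho_V\le2\rho_Y,\qquad \rho_V(y-t)\le W\rho_Y(y)\quad\text{for all real }|t|\le R-1.\tag{3}$$

As $Y$ has a density, Lemma 1 gives a subgradient $u(Y)$ with $u\ge0$ non-decreasing and $\mathbb Eu(Y)\le\Lambda$. For $|t|\le R-1$ put $\kappa(t)=\mathbb Eu(V+t)$. This function is non-decreasing, and (3) gives
$$0\le\kappa\le W\Lambda,\qquad\kappa(0)\le2\Lambda.\tag{4}$$

We next show that $\kappa$ increases near the origin. Let $Y^\circ$ equal $\mathbb EA$ on $G$ and $Y$ elsewhere. As $N\to\infty$, we have $Y\to A$ and $Y^\circ\to\mathbb EA$ in $\mathcal X_p$. For large $N$, therefore,
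$$\gamma\le g[Y]-g[Y^\circ]\le P(G)\,\mathbb E[u(A)(A-\mathbb EA)]\le2a\,(u(a)-u(-a)).$$
Since $P(|V|\le a)\ge\frac12$, it follows that
$$\kappa(t)-\kappa(-t)\ge2c\qquad(2a\le t\le R-1).\tag{5}$$

*Step 3: the perturbed sums.* Choose $\ell\in\{1,\dots,\ell_0\}$, a point $z$ on the unit circle, and $\tau\in\{\pm1,\pm\mathrm i\}$. The variable $Y$, and hence $\kappa$, does not depend on these choices. Put $M=D^\ell$.

Products of measures now denote convolutions, and $[t]$ is the unit mass at $t$. Define
$$\mathcal J=\sum_eJ_ez^e[eM],\qquad\Gamma=\frac{[M]-2[0]+[-M]}{M},$$
$$\sigma=\operatorname{Re}(\tau\Gamma\mathcal J^k)=\sum_{|n|<D}\operatorname{Re}(\tau\alpha_nz^n)\,\Gamma\,[nM].$$
The signed measure $\sigma$ has total mass zero.

Let $\eta=e^{2\pi\mathrm i/d}$ and $H_i=\mathcal J+\eta^i\Gamma$ for $0\le i<d$. These measures are supported on $\mathcal S$ and have norm at most $m+4$. The binomial theorem gives
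$$\sum_i\eta^{-i}H_i^d=d^2\,\Gamma\mathcal J^k.\tag{6}$$

For a small $s>0$, choose complex numbers $\beta_i$ with $\beta_i^d=-s\tau\eta^{-i}/(2d^2)$. Set
$$P_{ij}=(B-\eta^j\beta_iH_i)\,\overline{(B-\eta^j\beta_iH_i)},\qquad0\le i,j<d.$$
Each $P_{ij}$ is a real measure on $\mathcal S+\mathcal S$. Every atom of $B^2$ on this set is at least $\delta^2$. If $3(m+4)s^{1/d}<\delta^2$, then $\|P_{ij}-B^2\|<\delta^2$, so $P_{ij}$ is positive with support $\mathcal S+\mathcal S$.

Below, $O(s^2)$ denotes a measure of norm at most $2^{\mathrm{poly}(N)}s^2$, uniformly in $\ell,z,\tau$. From (6) and the identity $\prod_j(B-\eta^j\beta_iH_i)=B^d-\beta_i^dH_i^d$ we obtain
$$\prod_{i,j}P_{ij}=B^{2d^2}+sB^{2d^2-d}\sigma+O(s^2).\tag{7}$$

Normalize each $P_{ij}$ to have mass one. Since $\sigma$ has mass zero, (7) remains valid. It also remains valid after we round each $P_{ij}$, within $s^2$, to a rational probability distribution with the same support.

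In the definition of $Y$, replace the $2d^2$ variables with law $B$ by $d^2$ variables with laws $P_{ij}$. Call the new sum $\tilde Y$. Its integer part has the same support as $\pi$, and has law
$$\tilde\pi=\pi+s\nu\sigma+O(s^2),$$
where $\nu$ is the law of $V-U$.

*Step 4: comparing the objective values.* Let $F_\sigma(t)=\sigma((-\infty,t])$ and
$$H=-\frac1{\rho_Y(Y)}\int\rho_V(Y-t)F_\sigma(t)\,dt.$$
By Lemma 2, we can realize $\tilde Y$ so that $\|\tilde Y-Y-sH\|_p\le2^{\mathrm{poly}(N)}s^{1+1/p}$.

Fix $s=2^{-\mathrm{poly}(N)}$ small enough that Step 3 applies, that this error is at most $s/\Lambda$, and that $\tilde Y$ and $Y+sH$ lie in $\mathcal O$. Then
$$\mathbb E[u(Y)H]-1\ \le\ \frac{g[\tilde Y]-g[Y]}s\ \le\ \Lambda\|H\|_\infty+1.\tag{8}$$

The function $F_\sigma$ vanishes outside $[-DM,DM]$, and $\int|F_\sigma|\le2\sum_n|\alpha_n|\le4D\alpha_0$. By (3),
$$\|H\|_\infty\le4DW\alpha_0.\tag{9}$$

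For $-D\le n<D$, let $\kappa_n$ be the mean of $\kappa$ on $[nM,(n+1)M]$. Put $w_n=\kappa_n-\kappa_{n-1}\ge0$. Then
$$\mathbb E[u(Y)H]=-\int\kappa F_\sigma=\operatorname{Re}(\tau\Phi(z)),\qquad\Phi(z)=\sum_{|n|<D}\alpha_nw_nz^n.\tag{10}$$

*Step 5: $\Phi$ is often large.* By (4), $\sum_nw_n\le W\Lambda$. By (5) and $M\ge4a$,
$$w_0=\frac1M\int_0^M(\kappa(t)-\kappa(-t))\,dt\ge c.$$
Moreover,
$$\sum_{n<0}w_n=\kappa_{-1}-\kappa_{-D}\le\kappa(-D^{\ell-1})-\kappa(-D^{\ell+1})+2\Lambda/D.$$
The right-hand sides for $\ell=1,\dots,\ell_0$ sum to at most $6\Lambda$. Hence some $\ell$ satisfies $\sum_{n<0}w_n\le c/4$. Fix this $\ell$.

Let $\Phi_+(z)=\sum_{n\ge0}\alpha_nw_nz^n$. By Jensen's formula, the mean of $\log|\Phi_+|$ on the unit circle is at least $\log(\alpha_0w_0)$. On the circle we also have $|\Phi_+|\le\alpha_0w_0W\Lambda/c$.

Let $\vartheta$ be the fraction of the circle on which $|\Phi_+|\ge\frac34\alpha_0w_0$. Then
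$$0\le\vartheta\log(W\Lambda/c)+(1-\vartheta)\log\tfrac34,$$
so $\vartheta=\Omega(1/L^2)$. On this part of the circle, $|\Phi|\ge\frac34\alpha_0w_0-\frac14c\alpha_0\ge\frac12c\alpha_0$.

As a function of the angle, $\Phi$ is $D\alpha_0W\Lambda$-Lipschitz. Draw $z$ uniformly from the $2^r$-th roots of unity, where $r$ is polynomial in $N$ and $2^r\ge8\pi DW\Lambda/c$. With probability at least $\vartheta$ we have $|\Phi(z)|\ge c\alpha_0/4$. In that event, one of the four values of $\tau$ gives
$$\operatorname{Re}(\tau\Phi(z))\ge c\alpha_0/6.\tag{11}$$

*Step 6: the test.* Draw $O(L^2)$ values of $z$. For each of them, estimate the quotient in (8) within an additive constant, for all $\ell$ and $\tau$.

For a "no" instance, (2) and (9) show that every quotient is at most
$$4\Lambda DW+1=2^{O(N^2\log^2N)}.$$
For a "yes" instance, (2), (10) and (11) show that, with probability at least $2/3$, some quotient is at least $2^{\Omega(N^3)}$. The two cases can thus be distinguished.

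Finally, replace $U$ by $\sum_{i\le r'}2^{-i}b_i$, where the $b_i$ are independent fair bits and $2^{-r'}\le s/\Lambda$. This changes each objective value by at most $s$. Every queried variable is then a sum of polynomially many independent variables, whose distributions can be listed in polynomial time. □

For coherent objectives, hardness of evaluation passes to hardness of decisions once a random technology is allowed, by the argument of [9]. Here *coherent* means convex, non-decreasing, positively homogeneous, and $g[Y+t]=g[Y]+t$ for constants $t$.

**Corollary 1.** *Let $g$ be regular, coherent and different from $\mathbb E$. Given a rational $\theta$ and independent finitely valued $\xi_j\ge0$, finding an $\epsilon$-optimal point of*
$$\min\Big\{g\Big[\sum_j(\xi_jx)_+-\theta x\Big]:\ 0\le x\le1\Big\}$$
*is NP-hard under randomized Turing reductions.*

*Proof.* The objective equals $x(g^*-\theta)$, where $g^*=g[\sum_j\xi_j]$. An $\epsilon$-optimal $x\ge\frac12$ implies $g^*\le\theta+2\epsilon$. An $\epsilon$-optimal $x<\frac12$ implies $g^*\ge\theta-2\epsilon$. Bisection on $\theta$ therefore evaluates $g^*$. The variables in Proposition 2 can be made non-negative by translation. □

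The assumption $p<\infty$ is needed in Theorem 1: with $g[Y]=\log\mathbb Ee^Y$, problem (1) is an explicit separable convex program. The proof of Proposition 2 also uses demands with many values. The next two sections show that, for $p>1$, this feature is needed too.

## 3. A decomposable mean-risk objective

The standard deviation of a sum of independent costs $Y_j$ equals $\inf\{t>0:\sum_j\mathbb V[Y_j/t]\le1\}$. We construct a statistic with the same structure that is comparable to the central semideviation
$$\delta_p[Y]=\big(\mathbb E(Y-\mathbb EY)_+^p\big)^{1/p}.$$

**Theorem 2.** *Let $1<p<\infty$. There are a constant $c_p>0$ and a convex, law invariant function $\Delta:\mathcal X_p\to[0,\infty]$ such that*
$$\mathbb D[Y]=\inf\{t>0:\Delta[Y/t]\le1\}$$
*has the following properties.*

*(i) $c_p\,\delta_p[Y]\le\mathbb D[Y]\le\delta_p[Y]$ for all $Y\in\mathcal X_p$.*

*(ii) For $\lambda\in[0,1]$, the objective $\mathbb E+\lambda\mathbb D$ is regular and coherent, and hence preserves convexity.*

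*(iii) For independent $Y_1,\dots,Y_n\in\mathcal X_p$,*
$$\mathbb D\Big[\sum_jY_j\Big]=\inf\Big\{t>0:\ \sum_j\Delta[Y_j/t]\le1\Big\}.\tag{12}$$

As with cumulants, additivity comes from taking a logarithm of a quantity that is multiplicative under convolution. Here that quantity is an averaging operator.

The auxiliary notation of Section 2 is no longer in use. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line.

### 3.1. Averaging operators

Define
$$\varrho(y)=(1+y_+)^{p-2}(1+y_-)^{-\min\{p,2\}},\qquad\chi(y)=(1+y_+)^p(1+y_-).$$
Comparing the factors separately gives
$$\varrho(y+a)\le\chi(a)\varrho(y),\qquad\chi(y+a)\le\chi(a)\chi(y),\qquad\varrho\le\chi.\tag{13}$$

Let $m$ be the convex function with $m''=\varrho$ and $m(0)=m'(0)=0$. Up to constant factors, $m(y)$ equals $y^2$ on $[-1,1]$, equals $y^p$ on $[1,\infty)$, and equals $|y|$ on $(-\infty,-1]$. The last statement uses $p>1$. Consequently
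$$m\le C\chi,\qquad\chi(a)\le Cm(a)\ \text{ for }|a|\ge1,\qquad m(a+b)\le C(m(a)+m(b)).\tag{14}$$
Put $\mathcal M[Y]=\mathbb E\,m(Y-\mathbb EY)$. This function is convex and continuous on $\mathcal X_p$.

Let $\mathcal B_\varrho$ be the Banach space of smooth functions $\psi$ on $\mathbb R$ with finite norm
$$\|\psi\|_\varrho=\sup_{k\ge0}\ \sup_y\ |\psi^{(k)}(y)|/\varrho(y).$$
Define $\mathcal B_\chi$ in the same way. By (13), $\mathcal B_\varrho$ embeds continuously in $\mathcal B_\chi$.

The following operator estimates hold on both spaces. Differentiation $\partial$ has norm at most $1$. The shift $S_a\psi=\psi(\cdot+a)$ equals $e^{a\partial}$ and has norm at most $\chi(a)$. Using the exponential series for $|a|\le1$ and (14) for $|a|\ge1$, we get
$$\|S_a-I-a\partial\|\le Cm(a).$$
Hence the operator $T_Y=\mathbb E[S_{Y-\mathbb EY}]$ satisfies
$$\|T_Y-I\|\le C\mathcal M[Y].\tag{15}$$
All these operators commute. For independent $Y_1,Y_2$ we have $T_{Y_1+Y_2}=T_{Y_1}T_{Y_2}$. By dominated convergence along subsequences, $Y\mapsto T_Y$ is continuous from $\mathcal X_p$ to the operator norm.

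**Lemma 3.** *Let $\nu\ge p+3$ be an even integer, and let*
$$\varphi(s)=\left(\frac{\sin(s/(2\nu))}{s/(2\nu)}\right)^{\nu},\qquad v=m*\varphi.$$
*Then $v\in\mathcal B_\chi$, $v''\in\mathcal B_\varrho$, and $v''\ge c\varrho$.*

*Proof.* The function $\varphi$ is entire, and $|\varphi(z)|\le Ce^{|\operatorname{Im}z|/2}(1+|z|)^{-\nu}$. For real $s$ and $k\ge1$, Cauchy's estimate on a circle of radius $k$ gives
$$|\varphi^{(k)}(s)|\le C\,\frac{k!}{k^k}\,e^{k/2}(1+k)^\nu(1+|s|)^{-\nu}\le C(1+|s|)^{-\nu}.$$
Thus $\int\chi(-s)|\varphi^{(k)}(s)|\,ds\le C$ for all $k\ge0$.

Since $v^{(k)}=m*\varphi^{(k)}$ and $v^{(k+2)}=\varrho*\varphi^{(k)}$, the first two claims follow from (13) and (14). The third follows from $\varphi\ge0$ and $\varrho(y-s)\ge\varrho(y)/\chi(s)$. □

### 3.2. A locally additive convex statistic

For a small rational $\varepsilon_0>0$, let $\mathcal N=\{Y:\mathcal M[Y]<\varepsilon_0\}$. This set is open and convex. By (15), we may assume that $\|T_Y-I\|\le\frac14$ on $\mathcal N$. For $Y\in\mathcal N$ define
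$$\Psi[Y]=\big((\log T_Y)v\big)(0)=-\sum_{k\ge1}\frac1k\big((I-T_Y)^kv\big)(0).\tag{16}$$

**Proposition 3.** *If $\varepsilon_0$ is small enough, then:*

*(i) $c\mathcal M\le\Psi\le C\mathcal M$ on $\mathcal N$;*

*(ii) if $Y_1,Y_2$ are independent and $Y_1+Y_2\in\mathcal N$, then $Y_1,Y_2\in\mathcal N$ and $\Psi[Y_1+Y_2]=\Psi[Y_1]+\Psi[Y_2]$;*

*(iii) $\Psi$ is convex on $\mathcal N$.*

*Proof.* (i) We may take $Y$ centered. The first term of (16) equals $\mathbb E[v(Y)-v(0)-v'(0)Y]$. By Lemma 3, it lies between $c\mathcal M[Y]$ and $C\mathcal M[Y]$. By (15), the remaining terms contribute at most $C\mathcal M[Y]^2$ in absolute value.

(ii) Jensen's inequality gives $\mathcal M[Y_i]\le\mathcal M[Y_1+Y_2]$. For commuting operators within $\frac14$ of $I$, the logarithm of the product is the sum of the logarithms.

(iii) By continuity and density, it suffices to show that $\Psi''\ge0$, where $\Psi''$ is the second derivative of $t\mapsto\Psi[Y+tH]$ at $0$, and $Y\in\mathcal N$ and $H$ are bounded and centered.

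Write $T=T_Y$. By commutativity, the second derivative of $\log\mathbb E\,e^{(Y+tH)\partial}$ at $t=0$ is
$$\Big(T^{-1}\mathbb E[H^2S_Y]-T^{-2}\big(\mathbb E[HS_Y]\big)^2\Big)\partial^2.\tag{17}$$
Expression (17) is unchanged when a constant is added to $H$. In evaluating it, we may therefore replace the condition $\mathbb EH=0$ by
$$\mathbb E[H\varrho(Y)]=0.\tag{18}$$

Put $w_1=T^{-1}v''$ and $w_2=T^{-2}v''$. Let $(Y',H')$ be an independent copy of $(Y,H)$. Then
$$\Psi''=\mathbb E[H^2w_1(Y)]-\mathbb E[HH'w_2(Y+Y')].\tag{19}$$
By (15) on $\mathcal B_\varrho$, we have $\|w_2\|_\varrho\le C$ and $\|w_1-v''\|_\varrho\le C\varepsilon_0$. For small $\varepsilon_0$, the first term of (19) is thus at least $c\,\mathbb E[H^2\varrho(Y)]$.

By (18), in the second term we may replace $w_2(a+b)$ by
$$Q(a,b)=w_2(a+b)-w_2(0)\varrho(a)\varrho(b).$$
We claim that
$$\frac{Q(a,b)^2}{\varrho(a)\varrho(b)}\le C\big(m(a)+m(b)+m(a)m(b)\big).\tag{20}$$

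On $[-1,1]^2$, the function $Q$ is $C$-Lipschitz and vanishes at the origin. The left side of (20) is therefore at most $C(a^2+b^2)$, which proves the claim there.

For general $a,b$, two applications of (13) give $\varrho(a+b)^2\le\chi(a)\chi(b)\varrho(a)\varrho(b)$. Together with $\varrho\le\chi$, this bounds the left side of (20) by $C\chi(a)\chi(b)$. If $|a|\ge1$, then (14) bounds this by $Cm(a)(1+m(b))$. The case $|b|\ge1$ is symmetric, so (20) holds.

The Cauchy–Schwarz inequality now gives
$$\big|\mathbb E[HH'Q(Y,Y')]\big|\le\mathbb E[H^2\varrho(Y)]\left(\mathbb E\frac{Q(Y,Y')^2}{\varrho(Y)\varrho(Y')}\right)^{1/2}\le C\sqrt{\varepsilon_0}\;\mathbb E[H^2\varrho(Y)].$$
Hence $\Psi''\ge(c-C\sqrt{\varepsilon_0})\,\mathbb E[H^2\varrho(Y)]\ge0$ for small $\varepsilon_0$. □

*Proof of Theorem 2.* For a small rational $r>0$, consider the convex set $\mathcal C=\{Y\in\mathcal N:\Psi[Y]\le r\}$. By Proposition 3(i) and (14), we can choose $r$ so that
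$$\mathcal M\le\varepsilon_0/4\quad\text{on }\mathcal C+\mathcal C.\tag{21}$$

Since $y_+^p\le1+Cm(y)$, the semideviation $\delta_p$ is bounded on $\mathcal C$, say by $C_0$. In the other direction, $m(y)\le C(y_+^p+|y|)$ and $\mathbb E|Y-\mathbb EY|=2\delta_1[Y]\le2\delta_p[Y]$. Hence there is a rational $c_0>0$ such that $\delta_p[Y]\le c_0$ implies $Y\in\mathcal C$.

Define
$$\Delta[Y]=\begin{cases}\Psi[c_0Y]/r&\text{if }c_0Y\in\mathcal N,\\+\infty&\text{otherwise.}\end{cases}$$
This function is convex and law invariant. If $\delta_p[Y]\le1$ then $\Delta[Y]\le1$, and if $\Delta[Y]\le1$ then $\delta_p[Y]\le C_0/c_0$. This proves (i).

The function $\mathbb D$ is the gauge of a convex set that is invariant under adding constants. It is therefore convex, positively homogeneous and translation invariant. By (i) it is continuous.

For monotonicity we use the criterion of [2, Lemma 2]. If $Y\le0$, then $\mathbb D[Y]\le\delta_p[Y]\le-\mathbb EY$, so $\mathbb EY+\lambda\mathbb D[Y]\le0$. By subadditivity, $\mathbb E+\lambda\mathbb D$ is non-decreasing. This proves (ii).

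For (iii), it suffices to show that, for independent $Y_j$,
$$\Delta\Big[\sum_jY_j\Big]\le1\quad\Longleftrightarrow\quad\sum_j\Delta[Y_j]\le1.$$
The forward implication follows from Proposition 3(ii).

For the converse, each $c_0Y_j$ lies in $\mathcal C$, and we add these variables one at a time. If the current partial sum lies in $\mathcal C$, the next lies in $\mathcal N$ by (21). By Proposition 3(ii), its $\Psi$-value is the sum of the individual values, which is at most $r$. So it lies in $\mathcal C$ as well. □

## 4. Solving the decomposed programs

Let $g=\mathbb E+\lambda\mathbb D$, with $\mathbb D$ as in Theorem 2. By (12), the optimal value of (1) equals
$$\inf\Big\{\sum_j\mathbb E[f_j(x_j,\xi_j)]+\lambda t:\ \ \sum_j\Delta\big[f_j(x_j,\xi_j)/t\big]\le1,\ \ x\in X,\ t>0\Big\}.$$
Each term involves the distribution of a single demand, and the joint scenarios no longer appear.

**Theorem 3.** *Fix rational numbers $p>1$ and $\lambda\in[0,1]$, and an integer $K$. With $g=\mathbb E+\lambda\mathbb D$, problem (1) is solvable in deterministic polynomial time on instances in which every demand takes at most $K$ values.*

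*Proof.* We show in turn how to evaluate $v$, $\Psi$ and $\mathbb D$ to $b$ binary digits, in time polynomial in $b$ and the input size.

*Evaluating $v$.* For rational $y$, the integrand in $v(y)=\int m(y-s)\varphi(s)\,ds$ is at most $C\chi(y)(1+|s|)^{-3}$. We may therefore restrict the integral to $|s|\le2^{\mathrm{poly}}$.

Cut this range at $-1$, $1$ and $y$. Then subdivide it dyadically into polynomially many intervals $I$, each of length at most $\frac14(1+\operatorname{dist}(I,\{0,y\}))$.

On each interval, $m(y-s)$ is an explicit combination of an affine function and a rational power or logarithm of $1+|y-s|$. The kernel $\varphi$ is entire, and outside $[-1,1]$ it is $s^{-\nu}$ times a trigonometric polynomial. So on $I$ the integrand is a trigonometric polynomial, possibly constant, times an explicit analytic function. That function is analytic and bounded by $2^{\mathrm{poly}}$ on the disc of radius $|I|$ about the midpoint of $I$. We replace it by a Taylor polynomial of polynomial degree and integrate in closed form.

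*Evaluating $\Psi$.* Let $Y\in\mathcal N$ take at most $K$ values. Since $\|I-T_Y\|\le\frac14$, the first $O(b)$ terms of (16) suffice. They form a linear combination, with coefficients of magnitude $2^{O(b)}$, of the numbers $(T_Y^iv)(0)$ for $i=O(b)$.

The number $(T_Y^iv)(0)$ is the expectation of $v$ at a sum of $i$ independent copies of $Y-\mathbb EY$. It is a multinomial sum with at most $(i+1)^K$ terms.

*Evaluating $\mathbb D$.* Fix a rational $x$, and put $Y_j=f_j(x_j,\xi_j)$ and $Y=\sum_jY_j$. Since $\Delta$ is convex and $\Delta[0]=0$, we have $\Delta[Y_j/(\theta t)]\le\Delta[Y_j/t]/\theta$ for $\theta\ge1$.

Given $t>0$ and a tolerance $\eta>0$, apply the following test.

1. Estimate each $\mathcal M[c_0Y_j/t]$ within $\varepsilon_0/8$. If some estimate exceeds $\varepsilon_0/2$, then $\Delta[Y_j/t]>1$ by (21), and so $\mathbb D[Y]\ge t$.
2. Otherwise every $c_0Y_j/t$ lies in $\mathcal N$. Estimate $\sum_j\Delta[Y_j/t]$ within $\eta$. If the estimate exceeds $1+\eta$, then $\mathbb D[Y]\ge t$. If not, then $\mathbb D[Y]\le(1+2\eta)t$.

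The value $\mathbb D[Y]$ lies between $0$ and the sum of the ranges of the $Y_j$. Bisection with this test therefore evaluates it in polynomial time.

*Optimizing.* By Theorem 2(ii), the function $x\mapsto g[f(x,\omega)]$ is convex. A coherent $g$ is $1$-Lipschitz in the supremum norm, so this function has a Lipschitz constant of polynomial encoding length.

A convex function with a polynomial time approximate evaluation oracle can be minimized over a centered convex body with a membership oracle in polynomial time, up to a prescribed error in value and feasibility [8, Theorem 4.3.13]. We apply this result to $X$ within its affine hull, and then move the output to an $\ell_\infty$-nearest point of $X$ by linear programming. □

For $\lambda>0$, the objective of Theorem 3 is regular and not risk neutral. By Theorem 1, the running time cannot be made polynomial in $K$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Conversely, the objective is regular on every $\mathcal X_q$ with $p\le q<\infty$. Under the same assumption, Theorem 1 therefore cannot be strengthened to demands with a bounded number of values on any $\mathcal X_q$ with $q>1$.

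We have not optimized the constant $c_p$, and we make no claim about the practical efficiency of the algorithm. We also leave open whether a regular objective on $\mathcal X_1$ that is not risk neutral can be tractable for every fixed $K$.
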